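# A Short Route to the Infimal Convolution Regularization of Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Bougeard, Penot and Pommellet on proximal points and on the limit of the derivatives of regularized functions. The setting is theirs: an open subset of a reflexive Banach space, with firmness, growth and local convexity conditions on the kernel and the function. For kernels $k(w-x)$ with $k$ convex and Gâteaux differentiable, a midpoint inequality gives differentiability directly, and their assumption that the proximal mapping is continuous can be dropped.

Given a function $f$ on an open subset $X$ of a reflexive Banach space and a kernel $K$, consider the approximations

$$f_\varepsilon(x)=\inf_{w\in X}\,[\,f(w)+\varepsilon^{-1}K(w,x)\,]. \tag{1}$$

Bougeard, Penot and Pommellet [3] studied them when $f$ satisfies a growth condition and becomes locally convex on adding a multiple of a firm, locally strictly convex kernel. Their central result comes in two parts. For small $\varepsilon$ the infimum is attained at a single point $J_\varepsilon x$, which tends to $x$ [3, Theorem 3.2]. If moreover $K(w,x)=k(w-x)$ with $k$ convex and Gâteaux differentiable, and $J_\varepsilon$ is continuous, then the weak cluster points of $f_\varepsilon'(x)$ are subgradients of $f$; for a radial kernel and a smooth norm, $f_\varepsilon'(x)$ converges weakly to the subgradient of least norm [3, Theorem 3.8].

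We prove both parts from the definitions, together with the differentiability of $f_\varepsilon$ which the second presupposes. The independent results of [3], such as those on the Lasry–Lions approximation and on epiconvergence, are not considered.

The main simplification concerns differentiability. In [3] it is deduced from the continuity of $J_\varepsilon$, which is either assumed or obtained from further conditions on the kernel [3, Propositions 3.3 and 3.5]. Later finite dimensional results for general kernels also pass through continuity or compactness properties of the proximal mapping ([5, Theorem 4.3], [7, Proposition 6.4]); see [8] for related work on subdifferentials. Here we trap $f_\varepsilon$ between two explicit functions which are tangent at $x$, so that no regularity of $J_\varepsilon$ is needed.

The model is the classical remark that a convex function touched from above by a differentiable one is differentiable (see [2, 6]). That remark also covers the quadratic kernel on a Hilbert space, for which $f_\varepsilon$ inherits convexity up to a square ([3, Lemma 2.5], [9]). For a general $k$ we use instead the lower estimate of Lemma 2.1, which we have not met in the literature.

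Section 1 obtains the proximal points from one estimate, without first proving that $f$ is continuous. Section 2 treats differentiability. In Section 3 a single subgradient inequality replaces the sum rule, the closed graph property and the monotonicity argument used in [3].

Throughout, $E$ is a real reflexive Banach space with dual $E'$, both norms being written $|\cdot|$, and $\mathbb P=\,]0,+\infty[$. The set $X\subset E$ is open and nonempty, $f:X\to\mathbb R$ is lower semicontinuous (l.s.c.), and $K:X\times X\to\mathbb R_+$ is continuous with $K(x,x)=0$. We use two textbook facts. Closed balls of $E$ and $E'$ are weakly compact, and l.s.c. convex functions on them are weakly l.s.c. A finite convex function on $E$ which is continuous at one point is locally Lipschitz.

## 1. Growth Conditions and Exactness

We suppose from now on that the following conditions hold at each $a\in X$.

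**(F)** If $x_n\to a$ and $K(w_n,x_n)\to0$, then $w_n\to a$.

**(M)** There are $p,q,r\in\mathbb P$ such that $K(w,a)\le pK(w,x)+qK(x,a)+r$ for all $w\in X$ and all $x$ in some neighborhood of $a$.

**(G)** For some $d\ge0$ the function $f+dK(\cdot,a)$ is bounded below on $X$.

**(C)** There are $c\in\mathbb P$ and a closed ball $B\subset X$, with center $a$ and positive radius, such that for each $x\in B$ the function $K(\cdot,x)$ is strictly convex on $B$ and $f+cK(\cdot,x)$ is convex on $B$.

The hypotheses of [3, Theorem 3.2] give exactly these conditions. Indeed (F) is strict firmness, (M) is condition (m) of [3], and (G) follows from $d_K(f)<+\infty$. Condition (C) states local strict convexity of $K$ and $c_K(f,a)<+\infty$ on a common ball.

**1.1. THEOREM.** *Under (F), (M), (G), (C) there is an open set $\hat X\subset X\times\mathbb P$, containing the trace on $X\times\mathbb P$ of a neighborhood of $X\times\{0\}$, such that for $(x,\varepsilon)\in\hat X$ the infimum (1) is attained at exactly one point $J_\varepsilon x$. For each $a\in X$ one has $J_\varepsilon x\to a$ as $(x,\varepsilon)\to(a,0_+)$. In particular $J_\varepsilon a\to a$.*

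*Proof.* Fix $a$, with $B$ and $c$ as in (C). By (G), (M) and the continuity of $K$, there is a constant $L$ such that

$$f(a)-f(w)\le L\,(1+K(w,x))\qquad\text{for all } w\in X \text{ and all } x \text{ near } a.$$

Put $\Phi=\varepsilon f+K(\cdot,x)$ and $S=\{w\in X:\Phi(w)\le\Phi(a)\}$. For $w\in S$ the preceding inequality gives

$$(1-\varepsilon L)\,K(w,x)\le K(a,x)+\varepsilon L .$$

The right side tends to $0$ as $(x,\varepsilon)\to(a,0_+)$. Hence $\sup_{w\in S}|w-a|\to0$, by (F). Choose $\delta=\delta(a)\le 1/(2c)$, smaller than the radius of $B$, such that $S\subset B$ whenever $(x,\varepsilon)$ belongs to

$$W_a=\{x:|x-a|<\delta\}\times\,]0,\delta[\,.$$

For such a pair, $\Phi=\varepsilon(f+cK(\cdot,x))+(1-\varepsilon c)K(\cdot,x)$ is l.s.c. and strictly convex on $B$, so it has a unique minimizer on $B$. Since $\Phi>\Phi(a)$ outside $B$, this point is the unique minimizer on $X$. It lies in $S$, so it tends to $a$. Take $\hat X=\bigcup_{a\in X}W_a$. ∎

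This kind of localization is standard (compare [10, Theorem 1.25]). The proof of [3, Theorem 3.2] compares $\Phi(w)$ with $\Phi(x)$, and therefore needs the continuity of $f$, which rests on Baire's theorem. We compare with a fixed point instead, as [3, Proposition 3.1] does under a stronger firmness condition.

## 2. Differentiability by a Midpoint Inequality

In the rest of the paper we also assume:

**(D)** $K(w,x)=k(w-x)$, where $k:E\to\mathbb R_+$ is convex and Gâteaux differentiable.

Then $k(0)=0$ is a minimum, so $k'(0)=0$. As $k$ is continuous at $0$, it is locally Lipschitz. It is therefore Hadamard differentiable:

$$t^{-1}\bigl(k(u+te')-k(u)\bigr)\to\langle k'(u),e\rangle\qquad\text{as }(t,e')\to(0_+,e). \tag{2}$$

**2.1. LEMMA.** *Let $(x,\varepsilon)$ and $(x+z,\varepsilon)$ belong to the same set $W_a$, and let $u=J_\varepsilon x-x$. Then*

$$k(u)-\tfrac12k(u-z)-\tfrac12k(u+3z)\;\le\;\varepsilon\bigl(f_\varepsilon(x+z)-f_\varepsilon(x)\bigr)\;\le\;k(u-z)-k(u). \tag{3}$$

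*Proof.* Write $y=x+z$, $v=J_\varepsilon x$ and $w=J_\varepsilon y$, so that $\varepsilon f(v)=\varepsilon f_\varepsilon(x)-k(u)$. Using $v$ as a competitor for $f_\varepsilon(y)$ gives the upper estimate.

For the lower one, use the midpoint $m=\frac12(v+w)\in B$ as a competitor for $f_\varepsilon(x)$, and note that

$$m-x=\tfrac12(m-y)+\tfrac14(w-y)+\tfrac14(u+3z).$$

Since $\varepsilon c\le\frac12$, the function $\psi=\varepsilon f+\frac12k(\cdot-y)$ is convex on $B$. The convexity of $k$ and then that of $\psi$ give

$$\begin{aligned}
\varepsilon f_\varepsilon(x)&\le\varepsilon f(m)+k(m-x)\\
&\le\psi(m)+\tfrac14k(w-y)+\tfrac14k(u+3z)\\
&\le\tfrac12\psi(v)+\tfrac12\bigl[\psi(w)+\tfrac12k(w-y)\bigr]+\tfrac14k(u+3z).
\end{aligned}$$

The bracket equals $\varepsilon f_\varepsilon(y)$, and $\psi(v)=\varepsilon f_\varepsilon(x)-k(u)+\frac12k(u-z)$. Substituting and multiplying by $2$ gives the lower estimate. ∎

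**2.2. THEOREM.** *Under (F), (M), (G), (C), (D), for each $(x,\varepsilon)\in\hat X$ the function $f_\varepsilon$ is Hadamard differentiable at $x$, with*

$$f_\varepsilon'(x)=-\varepsilon^{-1}k'(J_\varepsilon x-x).$$

*It is Fréchet differentiable at $x$ if $k$ is Fréchet differentiable at $J_\varepsilon x-x$.*

*Proof.* The inequalities (3) hold for all small $z$. Their two outer members vanish at $z=0$ and have the same derivative there, since $\frac12k'(u)-\frac32k'(u)=-k'(u)$. This derivative exists in the Hadamard sense by (2), and in the Fréchet sense if $k'(u)$ does. The middle member therefore has the same derivative, in the same sense. ∎

## 3. Limit Behavior of the Derivatives

The lower subdifferential $\partial f(x)$ is the convex set of those $\xi\in E'$ such that

$$\langle\xi,e\rangle\le\liminf_{(t,e')\to(0_+,e)}t^{-1}\bigl(f(x+te')-f(x)\bigr)\qquad\text{for all }e\in E.$$

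(In [3] this inequality is printed in the opposite direction; the proofs there use the usual one, given here.)

**3.1. THEOREM.** *Assume (F), (M), (G), (C), (D), and let $x\in X$.*

(a) *Every weak cluster point of $f_\varepsilon'(x)$ as $\varepsilon\to0_+$ belongs to $\partial f(x)$.*

(b) *Suppose in addition that $\partial f(x)\neq\varnothing$, that the norm $N$ of $E$ is Gâteaux differentiable off $0$, and that $k=h\circ N$, where $h:\mathbb R_+\to\mathbb R_+$ is convex, strictly increasing and differentiable, with $h'(0)=0$. Then $f_\varepsilon'(x)$ converges weakly to the unique element of least norm of $\partial f(x)$.*

*Proof.* Take $B$ and $c$ from (C) with $a=x$, and let $g=f+ck(\cdot-x)$, which is convex on $B$. By (2) at $u=0$, the functions $f$ and $g$ have the same lower limits in the definition of the subdifferential at $x$. Since $g$ is convex and $g(x)=f(x)$, it follows that

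$$\xi\in\partial f(x)\iff g(w)\ge f(x)+\langle\xi,w-x\rangle\ \text{ for all }w\in B. \tag{4}$$

For $\varepsilon<\delta(x)$ put $v=J_\varepsilon x$, $u=v-x$ and

$$\eta_\varepsilon=(1-\varepsilon c)f_\varepsilon'(x)=-(\varepsilon^{-1}-c)\,k'(u).$$

The point $v$ minimizes $g+(\varepsilon^{-1}-c)k(\cdot-x)$. Comparing it with $v+t(w-v)$, for $w\in B$ and $0<t\le1$, we get

$$0\le t\bigl(g(w)-g(v)\bigr)+(\varepsilon^{-1}-c)\bigl(k(u+t(w-v))-k(u)\bigr).$$

Dividing by $t$ and letting $t\to0_+$ yields

$$g(w)\ge g(v)+\langle\eta_\varepsilon,w-v\rangle\qquad\text{for all }w\in B. \tag{5}$$

(a) Convexity gives $\langle k'(u),u\rangle\ge k(u)\ge0$, so $\langle\eta_\varepsilon,x-v\rangle\ge0$. As $g\ge f$, inequality (5) implies

$$g(w)\ge f(v)+\langle\eta_\varepsilon,w-x\rangle\qquad\text{for all }w\in B.$$

Let $\varepsilon\to0_+$ along a subnet on which $f_\varepsilon'(x)$, and hence $\eta_\varepsilon$, converges weakly to $\xi$. Since $v\to x$ and $f$ is l.s.c., we obtain the inequality in (4).

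(b) If $u\ne0$, then $k'(u)=h'(|u|)N'(u)$, with $|N'(u)|=1$ and $\langle N'(u),u\rangle=|u|$. For any $\xi\in\partial f(x)$, applying (5) at $w=x$ and (4) at $w=v$ therefore gives

$$|\eta_\varepsilon|\,|u|=\langle\eta_\varepsilon,x-v\rangle\le f(x)-g(v)\le\langle\xi,x-v\rangle\le|\xi|\,|u|.$$

Thus $|\eta_\varepsilon|\le|\xi|$. This also holds if $u=0$, for then $\eta_\varepsilon=0$. Hence

$$|f_\varepsilon'(x)|\le(1-\varepsilon c)^{-1}\inf\{|\xi|:\xi\in\partial f(x)\}. \tag{6}$$

So $f_\varepsilon'(x)$ stays in a weakly compact ball. By (a), (6) and the weak lower semicontinuity of the norm, each of its weak cluster points is an element of least norm of $\partial f(x)$.

There is only one such element. Indeed, suppose $\xi_1$ and $\xi_2$ both have the least norm $\rho>0$. Their midpoint also has norm $\rho$, and attains it at some unit vector $e$ by reflexivity. Then $\langle\xi_1,e\rangle=\langle\xi_2,e\rangle=\rho$, so $\xi_1=\rho N'(e)=\xi_2$. Having a single weak cluster point in a weakly compact set, $f_\varepsilon'(x)$ converges weakly. ∎

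Estimate (6) is a form of the classical bound for Yosida approximations (see [4, Chapter II], and [1, Section 3.1] for functions convex up to a square). It also appears, in the limit, in the proof of [3, Theorem 3.8], and the passage from it to weak convergence is the same as there.

**3.2. Remark.** In case (b), (6) and weak lower semicontinuity show that $|f_\varepsilon'(x)|$ tends to the norm of the weak limit. The convergence is therefore strong when $E'$ has the Kadec–Klee property, as in [3, Remark 3.9].

**3.3. EXAMPLE.** Let the norm of $E$ be strictly convex and Gâteaux differentiable off $0$, and let $k(u)=|u|^\alpha/\alpha$ with $\alpha>1$. Then (F), (M) and (D) hold, and $k$ is strictly convex. All three theorems thus apply to every l.s.c. $f:X\to\mathbb R$ satisfying (G) and (C). No Kadec–Klee property of $E$ and no strong convexity of $k$ are required, whereas [3] uses one or the other to obtain the continuity of $J_\varepsilon$.

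## References

1. L. Ambrosio, N. Gigli, and G. Savaré, "Gradient Flows in Metric Spaces and in the Space of Probability Measures," Birkhäuser, Basel, 2005.
2. L. M. Benveniste and J. A. Scheinkman, On the differentiability of the value function in dynamic models of economics, *Econometrica* **47** (1979), 727–732.
3. M. Bougeard, J.-P. Penot, and A. Pommellet, Towards minimal assumptions for the infimal convolution regularization, *J. Approx. Theory* **64** (1991), 245–270.
4. H. Brezis, "Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert," North-Holland, Amsterdam, 1973.
5. E. Laude, T. Wu, and D. Cremers, Optimization of inf-convolution regularized nonconvex composite problems, *in* "Proceedings, AISTATS 2019," PMLR Vol. 89; arXiv:1903.11690.
6. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* **93** (1965), 273–299.
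7. N. M. Nam and D. V. Cuong, Generalized differentiation and characterizations for differentiability of infimal convolutions, arXiv:1404.0787, 2014.
8. H. V. Ngai and J.-P. Penot, Subdifferentiation of regularized functions, *Set-Valued Var. Anal.* **24** (2016), 167–189.
9. M. Renaud, A. Leclaire, and N. Papadakis, On the Moreau envelope properties of weakly convex functions, arXiv:2509.13960, 2025.
10. R. T. Rockafellar and R. J.-B. Wets, "Variational Analysis," Springer-Verlag, Berlin, 1998.
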